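# A Random Universal Determinant Beats the Vandermonde in Variance for Three-Dimensional Bulk Fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does it matter which universal determinant one uses? One complex Vandermonde determinant times a bosonic factor is known to reach any fermionic ground-state energy. We show that for $N$ spinless fermions at density $\rho$ in a three-dimensional cube, with a stable Coulomb or similar interaction, an energy error $\epsilon$ per particle forces this ansatz to have local-energy variance at least $\exp[(4\pi-o(1))\rho^{2/3}N^{1/3}/\epsilon]$. The constant is exact for bounded repulsive interactions of finite range. A Slater determinant of random orbitals, drawn without knowledge of the system, is also complete in the energy norm. For each such Hamiltonian, with probability at least $9/10$, it reaches any fixed $\epsilon$ with variance polynomial in $N$. Under a mild condition on close pairs the bound is $\mathrm{poly}(N)\,e^{C/\epsilon}$. An explicit family of Hamiltonians shows that no single continuous antisymmetric factor chosen in advance improves the order of this exponent.

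*Completeness and system size.*—Fermionic neural wave functions combine flexible symmetric networks with a few antisymmetric blocks. Ye *et al.* [1] and Fu [2] bounded the number of fixed blocks needed for pointwise representation. Carleo and Rossi [3] then showed that one Vandermonde determinant is complete in $H^1$, and that two are complete in $H^2$ in three dimensions. They left open how the approximation depends on $N$.

Completeness does not distinguish between complete determinants, so we ask whether they remain equivalent in the thermodynamic limit. We compare them by the least local-energy variance compatible with a given energy error. The variance is a standard measure of variational accuracy [4]. Earlier work on nodes and the local energy concerns the divergence of its higher moments for a given trial state [5,6]. Here we optimize over all bosonic factors, and find that the answer depends strongly on the determinant (Table I).

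**Table I.** Least variance $V$ at total energy error $\delta$ in three dimensions. The theorems give the hypotheses and ranges of $\delta$.

| Work | Antisymmetric factor | Variance |
|---|---|---|
| Ref. [3] | one Vandermonde | finite, no rate |
| Ref. [3] | two Vandermondes | arbitrarily small |
| **Theorem 1** | one Vandermonde | $\log V\ge(4\pi-o(1))\rho^{2/3}N^{4/3}/\delta$ |
| **Theorem 2** | one random determinant | $\log V\le C(1+N/\delta)\log N$ |
| **Theorem 2**, few close pairs | one random determinant | $\log V\le CN/\delta+C\log N$ |
| **Theorem 3**, worst case | any one continuous factor | $V\ge cNe^{cN/\delta}-\delta^2$ |

*Hamiltonians and trial states.*—We consider $N\ge2$ spinless fermions and set $\hbar^2/2m=1$. The domain $\Omega$ is $\mathbb R^3$, or a finite union of separated cubes of side at least one with Dirichlet walls. Let $T=-\sum_i\nabla_i^2$ and $H=T+W$, where $W$ is a real symmetric function. Let $E_0$ be the bottom of the fermionic spectrum. We use two hypotheses, with $C_0$ independent of $N$:

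$$\|Wu\|\le C_0N^2\|u\|_{H^1},\tag{1}$$

$$T\le 2(H-E_0)+C_0N.\tag{2}$$

Hardy's inequality gives (1) for Coulomb systems of total positive charge $O(N)$. Stability of matter [7] gives (2) for jellium and for $O(N)$ nuclei of bounded charge, whenever the total ground-state energy is at most of order $N$.

Given a continuous antisymmetric function $\mathcal D$, a *trial state* is a normalized $\psi=\mathcal D\phi$ in the domain of $H$, with $\phi$ continuous, complex and symmetric. Its energy is $E[\psi]=\langle H\rangle_\psi$ and its local-energy variance is $\operatorname{Var}[\psi]=\|(H-E[\psi])\psi\|^2$. Define

$$V_{\mathcal D}(\delta)=\inf\{\operatorname{Var}[\psi]:\ \psi\text{ a trial state},\ E[\psi]<E_0+\delta\}.$$

Our upper bounds also hold with $\phi$ smooth and of bounded support. The constants $c,C>0$ are independent of $N$ and $\delta$.

The determinant of Ref. [3] is

$$\mathcal D_V=\prod_{j<k}(\zeta_k-\zeta_j),\qquad \zeta_j=x_j+iy_j .$$

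**Theorem 1.** *Let $\Omega=(0,L)^3$ and $N=\rho L^3\to\infty$ at fixed $\rho$.*

*(a) Every trial state for $\mathcal D_V$ satisfies $\langle T\rangle_\psi\ge cN^{4/3}/\log(N+\|T\psi\|)$.*

*(b) Under (1) and (2), uniformly for $1\le\delta\le C_0N$,*

$$\log V_{\mathcal D_V}(\delta)\ge(4\pi-o(1))\,\rho^{2/3}N^{4/3}/\delta .$$

*(c) Let $W=\sum_{i<j}w(\mathbf r_i-\mathbf r_j)$, with $w\ge0$ even, bounded and of finite range. Then, for every fixed $\epsilon>0$,*

$$\lim_{N\to\infty}N^{-1/3}\log V_{\mathcal D_V}(\epsilon N)=4\pi\rho^{2/3}/\epsilon .$$

By part (a), a Vandermonde trial state with polynomially bounded $H^2$ norm does not even have extensive kinetic energy.

*Construction of the random determinant.*—Let $\varphi_1,\dots,\varphi_N$ be independent centered circular complex Gaussian fields on $\mathbb R^3$ with covariance $\Sigma(\mathbf r-\mathbf r')=\int S(k)e^{ik\cdot(\mathbf r-\mathbf r')}dk$, where

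$$S(k)=\left[\frac1{(1+k^2)^{3}}+\frac1{(1+k^2)^{5/2}\log N}\right]e^{-(|k|/N^9)^{1/4}}.\tag{3}$$

These orbitals are almost surely smooth, and their law depends only on $N$. Set $\mathcal D_R=\det[\varphi_k(\mathbf r_i)]$ and $d_i=\min(1,\min_{j\ne i}|\mathbf r_i-\mathbf r_j|)$.

**Theorem 2.** *Almost surely, the products $\mathcal D_R\phi$ with symmetric $\phi\in C_c^\infty(\Omega^N)$ are dense in the fermionic space $H^1_0(\Omega^N)$.*

*Suppose $H$ satisfies (1) and has a normalized ground state $\psi_0$ with $\langle T\rangle_{\psi_0}\le C_0N$. For $N\ge N_0(C_0)$ and each $\delta\ge1$, with probability at least $9/10$,*

$$V_{\mathcal D_R}(\delta)\le N^{C}e^{C\mathcal I/\delta},\qquad \mathcal I:=\sum_i\big\langle\min(d_i^{-3},\,d_i^{-2}\log N)\big\rangle_{\psi_0}\le CN\log N .$$

This covers every Hamiltonian of Theorem 1(b) and gives $V_{\mathcal D_R}(\epsilon N)\le N^{C(1+1/\epsilon)}$. The bound improves to $N^Ce^{C/\epsilon}$ when close pairs are rare, in the sense that

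$$\sum_i\langle d_i^{-3}\rangle_{\psi_0}\le C_0N.\tag{4}$$

**Theorem 3.** *For each even $N$ there are $3^{N/2}$ noninteracting Hamiltonians, satisfying (4) and the hypotheses of Theorem 2, with the following property. For every continuous antisymmetric $\mathcal D$, all but a fraction $e^{-cN}$ of them obey*

$$V_{\mathcal D}(\delta)\ge cNe^{cN/\delta}-\delta^2\qquad\text{for all }0<\delta\le cN.$$

On this family the random determinant therefore attains the optimal order, $\log V\asymp N/\delta$, for $1\le\delta\le cN/\log N$. The comparison includes Pfaffians and backflow determinants fixed in advance.

We outline the three mechanisms here and give full proofs in the Supplemental Material.

*Why the Vandermonde fails.*—A trial state vanishes whenever two particles have the same projection $\zeta$, however far apart they are. The projections form a planar gas of diverging density $N/L^2=\rho^{2/3}N^{1/3}$. A variance budget $V$ gives each zero an effective radius $a\approx V^{-1/2}$. Theorem 1(c) then reads $\epsilon=4\pi(N/L^2)/\log a^{-2}$, which is the Schick–Lieb–Yngvason energy of a planar hard-core Bose gas [8]. To separate this cost from the physical energy we charge it to high momenta only, an idea used for dilute Fermi gases in Ref. [9].

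*Why the random determinant succeeds.*—We apply a logarithmic cutoff, as in Ref. [3], but to the normalized value of the determinant. With all other particles frozen, this value is a Gaussian field in the remaining particle. The mean cost of the cutoff is governed by the conditional variance of that field, which is bounded below using the nearest neighbor alone. The Pauli principle then controls the sum over particles.

*Why no factor does better.*—We place pairs of fermions in separate traps with independently chosen orientations. The Borsuk–Ulam theorem forces zeros of $\mathcal D$ in every trap. A configuration does not determine the orientations, so $\mathcal D$ cannot place its zeros on the true nodes in almost all traps at once.

*Discussion.*—Two determinants that are both complete and both independent of the system can require variances as different as $e^{cN^{1/3}}$ and $\mathrm{poly}(N)$. The choice of orbitals thus matters even when the bosonic factor is unrestricted.

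The success probability in Theorem 2 refers to each Hamiltonian separately; we do not prove that one draw serves all of them. Its bosonic factor is built from the ground state, so it is not an algorithm. Our lower bounds concern the true variance and do not bound the sample size of clipped estimators [6]. Equality in Theorem 1(b) for Coulomb systems remains open, as does the removal of $\log N$ from the general bound on $\mathcal I$.

---

# Supplemental Material

## S1. Notation and preliminary facts

Unlabelled norms are $L^2$ norms, and $\|u\|_{H^s}=\|(1+T)^{s/2}u\|$ for many-body functions. By (1), the domain of $H$ is $H^2\cap H_0^1$. For a smooth bounded real symmetric function $F$ and real $E$, integration by parts gives

$$\langle Fu,(H-E)Fu\rangle=\operatorname{Re}\langle F^2u,(H-E)u\rangle+\int|u|^2|\nabla F|^2.\tag{S1}$$

Suppose $\mathcal D$ is smooth and an antisymmetric $\psi\in H^2\cap H^1_0$ vanishes near $\{\mathcal D=0\}$. Then $\psi$ is an $H^2$ limit of products $\mathcal D\phi_n$, with $\phi_n$ smooth, symmetric and of bounded support.

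Indeed, after truncation we may assume that $\psi$ has compact support. Approximate it by smooth antisymmetric $u_n$, using finite sine series in cubes. Take a smooth symmetric $\beta$ of compact support that equals one on $\operatorname{supp}\psi$ and vanishes near $\{\mathcal D=0\}$, and put $\phi_n=\beta u_n/\mathcal D$. Energy and variance are continuous in $H^2$, so such $\psi$ may be used in upper bounds.

## S2. Point values in two dimensions

We need a form of the Brezis–Gallouet inequality [10] with the sharp leading constant.

**Lemma S1.** *Let $g\in H^2(B)$, where $B\subset\mathbb R^2$ is the disc of radius $b$ about the origin. For $0<a\le b$,*

$$|g(0)|\le\Big(\sqrt{\tfrac{\log(b/a)}{2\pi}}+C\Big)\|\nabla g\|_B+Ca\|\Delta g\|_B+\frac Cb\|g\|_B.\tag{S2}$$

*On the unit square or the unit sphere, for $0<a\le1/2$,*

$$\sup|g|^2\le C\log(1/a)\|g\|_{H^1}^2+Ca^2\|g\|_{H^2}^2.\tag{S3}$$

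*Proof.* Let $m(r)$ be the mean of $g$ on the circle of radius $r$. Then

$$|m(b)-m(a)|\le\int_{a<|x|<b}\frac{|\nabla g|}{2\pi|x|},\qquad m(a)-g(0)=\frac1{2\pi}\int_{|x|<a}\log\frac a{|x|}\,\Delta g .$$

Apply Cauchy–Schwarz to both integrals and use the trace bound $|m(b)|\le C(\|\nabla g\|_B+b^{-1}\|g\|_B)$. This proves (S2). The case $b=1$, combined with an extension operator or with local charts, gives (S3). ∎

## S3. The Vandermonde determinant: lower bounds

Let $\psi$ be a trial state for $\mathcal D_V$ in the cube. Put

$$t=\|\psi\|_{H^1}^2,\qquad\Lambda=N^5,\qquad T_>=\langle T\,\mathbf 1(T>\Lambda^2)\rangle_\psi,\qquad a=(\Lambda+\|T\psi\|)^{-1}.$$

### S3.1. The zeros force high momenta

**Proposition S2.** *Suppose $t\le N^2$, and let $J$ be a perfect square with $\nu:=N/J\ge2$. For large $N$,*

$$\frac NL\sqrt{\Big(1-\frac1\nu\Big)\Big(1-\frac CN\Big)}\le\Big(\sqrt{\tfrac{\log(1/a)}{2\pi}}+C\Big)\sqrt{T_>}+C\sqrt{\nu t\log N}.\tag{S4}$$

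*Proof.* Divide $(0,L)^2$ into $J$ squares $Q$ of side $R=L/\sqrt J$. Set $b=1/\Lambda$ and $M=\lceil2\nu\rceil$. Call a set of particles *separated* if the discs of radius $b$ about their projections are disjoint and lie in $(0,L)^2$.

Fix $i$ and all coordinates except $\zeta_i$. For almost every such choice, $f(\zeta_i)=\psi$ belongs to $H^2\cap H_0^1$ and vanishes at every $\zeta_j$ with $j\ne i$. Split its sine series at momentum $\Lambda$, writing $f=f_<+f_>$. Then

$$\|f_>\|\le\Lambda^{-1}\|\nabla f_>\|,\qquad\|\nabla\otimes\nabla f_<\|\le\Lambda\|\nabla f\|.\tag{S5}$$

If the other $N-1$ particles are separated, select in each square the $M$ of them with the smallest labels, or all of them if there are fewer. Otherwise select none. Let $k_Q^{(i)}$ be the number selected in $Q$.

For a selected $\zeta_j\in Q$ we have $f_<(\zeta_j)=-f_>(\zeta_j)$. Therefore

$$R^{-1}\|f\|_Q\le|f_>(\zeta_j)|+\operatorname{osc}_Qf_<+R^{-1}\|f_>\|_Q,\tag{S6}$$

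where $\operatorname{osc}_Qg=\sup_{x,y\in Q}|g(x)-g(y)|$. We take the $\ell^2$ norm of (S6) over the selected particles. By (S2) on the disjoint discs, and by (S5), the first term on the right contributes at most

$$\Big(\sqrt{\tfrac{\log(1/a)}{2\pi}}+C\Big)\|\nabla f_>\|+Ca\|\Delta f\|.$$

For the second term, rescale $Q$ to the unit square, subtract the mean, and apply (S3) with parameter $1/(\Lambda R)$. With Poincaré's inequality this gives

$$(\operatorname{osc}_Qf_<)^2\le C\log N\,\|\nabla f_<\|_Q^2+C\Lambda^{-2}\|\nabla\otimes\nabla f_<\|_Q^2 .$$

Each square is counted at most $M$ times. By (S5), the last two terms of (S6) together contribute at most $C\sqrt{\nu\log N}\,\|\nabla f\|$.

Now take the $L^2$ norm over the frozen coordinates and the $\ell^2$ norm over $i$. The commuting operators $P_i=-\Delta_{\zeta_i}\ge0$ satisfy

$$\sum_iP_i\mathbf 1(P_i>\Lambda^2)\le T\,\mathbf 1(T>\Lambda^2),\qquad\sum_iP_i^2\le T^2.$$

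Since $a\|T\psi\|\le1$, the right side of (S4) is an upper bound for

$$R^{-1}\Big\langle\sum_ik^{(i)}_{Q(i)}\Big\rangle_\psi^{1/2},$$

where $Q(i)$ is the square containing $\zeta_i$.

It remains to bound this quantity below. Suppose all $N$ particles are separated, and let $n_Q$ be the occupation of $Q$. Every integer $n\ge0$ satisfies $n\min(n-1,M)\ge(2\nu-1)n-\nu^2$. Hence

$$\sum_ik^{(i)}_{Q(i)}=\sum_Qn_Q\min(n_Q-1,M)\ge N(\nu-1)=R^2\frac{N^2}{L^2}\Big(1-\frac1\nu\Big).$$

If the particles are not separated, then some $|x_i-x_j|\le2b$, or some coordinate lies within $b$ of a wall. By the one-dimensional Sobolev inequality, each such event has probability at most $Cbt$. Their total probability is at most $CN^2bt\le C/N$. This proves (S4). ∎

### S3.2. Proof of Theorem 1(a) and (b)

For large $N$, the Dirichlet condition gives $\langle T\rangle_\psi\ge3\pi^2N/L^2\ge1$, so $t\le2\langle T\rangle_\psi$. Part (a) is immediate if $t>N^2$. Otherwise it follows from (S4) with $2\le\nu\le3$ and $T_>\le t$.

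For part (b), let $E[\psi]<E_0+\delta$. By (2), $t\le CN$. By (1), both $\|W\psi\|$ and $|E_0|$ are at most $CN^3$.

Split $\psi=\psi_<+\psi_>$ by the spectral projection of $T$ at $\Lambda^2$. Both parts are antisymmetric, and $\|\psi_>\|\le\sqrt t/\Lambda$. We have

$$E[\psi]=\langle\psi_<,H\psi_<\rangle+T_>+\langle\psi_>,W\psi\rangle+\langle W\psi_<,\psi_>\rangle .$$

The first term is at least $E_0(1-\|\psi_>\|^2)$. Consequently

$$T_>\le\delta+|E_0|t/\Lambda^2+2C_0N^2t/\Lambda=\delta+O(N^{-2}).$$

Use (S4) with $\log N\le\nu\le2\log N$. The terms $C\sqrt{T_>}$ and $C\sqrt{\nu t\log N}$ are $O(\sqrt N\log N)$, whereas $N/L=\rho^{1/3}N^{2/3}$. Thus

$$\log(1/a)\ge(2\pi-o(1))\,\rho^{2/3}N^{4/3}/\delta .$$

The right side is at least $cN^{1/3}$, and $1/a\le CN^5+\sqrt{\operatorname{Var}[\psi]}$. Part (b) follows. ∎

## S4. The Vandermonde determinant: a matching trial state

Let $w$ be as in Theorem 1(c), with range $r_0$. We use the existence of the thermodynamic limit [11]: as $l\to\infty$ with $n/l^3\to\rho$, the Dirichlet ground-state energy per particle of $n$ fermions in a cube of side $l$ tends to a finite continuous function $e(\rho)$. In particular, (1) and (2) hold, and part (b) gives the lower bound in (c).

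For the upper bound, fix $0<\eta<\epsilon/3$. Constants in this section may depend on $\eta$.

### S4.1. A low-energy state with uncorrelated layers

Choose $n$, $l$ and $p=l+r_0$ with $\rho<n/p^3<(1+\eta)\rho$, together with a normalized antisymmetric $v\in C_c^\infty((0,l)^{3n})$ of energy at most $n(e(\rho)+\eta)$.

Stack $\lfloor L/p\rfloor$ horizontal layers of height $p$. In layer $k$, place a square array of cubes of side $l$ and period $p$, shifted horizontally by $\tau_k\in[0,p)^2$. For large $N$, more than $N/n+1$ of these cubes lie in $\Omega$.

Put $v$ in $\lfloor N/n\rfloor$ of them. Put the remaining particles in one more cube, in a smooth compactly supported state depending only on their number. Let $u$ be the normalized antisymmetrized product. Different cubes do not interact, so

$$E[u]\le E_0+2\eta N,\qquad\|Hu\|\le CN,\qquad\|\nabla u\|^2\le CN.$$

The measure $|u|^2$ is a mixture of product measures over the cubes. Hence the probability density $g_{ij}$ of $\zeta_i-\zeta_j$ is bounded and Lipschitz, uniformly in $N$. The joint density of $(\zeta_i-\zeta_j,\zeta_i-\zeta_k)$ is likewise bounded for distinct $i,j,k$.

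Consider $\mathcal C=\sum_{i<j}g_{ij}(0)$. Pairs in the same layer, and pairs involving the extra cube, contribute $O(N)$. Two different layers contribute at most

$$\int_{(0,L)^2}\sigma(\zeta-\tau_k)\,\sigma(\zeta-\tau_{k'})\,d\zeta ,$$

where $\sigma$ is the periodized projected density of $v$, whose mean is $n/p^2$. Over independent uniform shifts, this integral has mean $L^2n^2/p^4$. There are at most $L^2/2p^2$ pairs of layers. Some choice of shifts therefore gives, for large $N$,

$$\mathcal C\le\mathcal C_*:=\tfrac12(1+\eta)^2\rho^{2/3}N^{4/3}.$$

### S4.2. Inserting the zeros

Put

$$\ell=1+\frac{4\pi\mathcal C_*}{(\epsilon-3\eta)N},\qquad b=N^{-3},\qquad a=be^{-\ell}.$$

Take a smooth $\theta_\ell$ that equals zero on $(-\infty,0]$ and one on $[\ell,\infty)$, with $0\le\theta_\ell'\le1/(\ell-1)$ and $|\theta_\ell''|\le C$. The function $\chi(\zeta)=\theta_\ell(\log(|\zeta|/a))$ satisfies

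$$\int|\nabla\chi|^2\le\frac{2\pi}{\ell-1},\qquad\int|\nabla\chi|\le Cb,\qquad\|\nabla\chi\|_\infty+\|\Delta\chi\|\le\frac Ca .$$

Let $F=\prod_{i<j}\chi(\zeta_i-\zeta_j)$. Then $Fu/\mathcal D_V$ is smooth, symmetric and compactly supported. Expanding $|\nabla_iF|^2\le(\sum_{j\ne i}|\nabla\chi(\zeta_i-\zeta_j)|)^2$ and using the density bounds gives

$$\int|u|^2|\nabla F|^2\le\frac{4\pi\mathcal C}{\ell-1}+CN^2b+CN^3b^2\le(\epsilon-3\eta)N+o(1).$$

Also $\|(1-F^2)u\|\le CNb$. By (S1) with $E=E[u]$, the normalized state $Fu/\|Fu\|$ has energy less than $E_0+\epsilon N$.

The product rule and the same density bounds give $\|H(Fu)\|\le CN^3/a$. Hence

$$\log V_{\mathcal D_V}(\epsilon N)\le2\ell+O(\log N)=\frac{4\pi(1+\eta)^2\rho^{2/3}}{\epsilon-3\eta}N^{1/3}+O(\log N).$$

Letting $N\to\infty$ and then $\eta\to0$ proves Theorem 1(c). ∎

## S5. The random determinant

In this section $\mathbb E$ and $\mathbb P$ refer to the orbitals. By (3),

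$$\int k^2S\le C,\qquad\int k^4S\le CN^{18}.$$

At a configuration without collisions, let $\kappa_i>0$ be the conditional variance of $\varphi_1(\mathbf r_i)$ given $\varphi_1(\mathbf r_j)$ for all $j\ne i$.

### S5.1. The conditional variance

The next estimate uses the test-function argument for local nondeterminism [12].

**Lemma S3.** *If $d_i\ge N^{-9}$, then $\kappa_i^{-1}\le C\min(d_i^{-3},d_i^{-2}\log N)$.*

*Proof.* For suitable coefficients $c_j$,

$$\kappa_i=\int S\,|A|^2,\qquad A(k)=e^{ik\cdot\mathbf r_i}-\sum_{j\ne i}c_je^{ik\cdot\mathbf r_j}.$$

Take a Gevrey bump $f(\mathbf r)=\int\hat f(q)e^{iq\cdot\mathbf r}dq$ supported in the open unit ball, with $f(0)=1$ and $|\hat f(q)|\le Ce^{-c|q|^{1/2}}$. Let $g(\mathbf r)=f((\mathbf r-\mathbf r_i)/d_i)$. It vanishes at the other particles, so $\int\hat gA=1$. Cauchy–Schwarz gives

$$\frac1{\kappa_i}\le\int\frac{|\hat g|^2}{S}=d_i^3\int\frac{|\hat f(q)|^2}{S(q/d_i)}\,dq .$$

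The claim follows from $1/S(q/d_i)\le\min(d_i^{-6},d_i^{-5}\log N)\,(1+q^2)^3e^{|q|^{1/4}}$. ∎

### S5.2. The cutoff and its derivatives

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. For $0<\eta<1$ and $\ell\ge1$, define away from collisions

$$Y=\frac{|\mathcal D_R|^2}{\eta\,(N-1)!\,\det[\Sigma(\mathbf r_i-\mathbf r_j)]},\qquad G=\theta\Big(1+\frac{\log Y}{\ell}\Big).$$

The function $G$ is smooth and symmetric there, and it vanishes where $Y\le e^{-\ell}$.

**Lemma S4.** *At each configuration without collisions,*

$$\mathbb P(G\ne1)\le\eta,\qquad\mathbb E|\nabla_iG|^2\le\frac C{\ell\kappa_i},\qquad\mathbb E|\Delta_iG|^2\le\frac{CN^{21}e^{2\ell}}{\eta^2\kappa_i^2}.$$

*Proof.* Freeze the positions $\mathbf r_j$ for $j\ne i$, and write $\mathbf r=\mathbf r_i$. Subtract from each $\varphi_k(\mathbf r)$ its linear regression on the values $\varphi_k(\mathbf r_j)$. The residual fields $\tilde\varphi_k$ are independent of these values.

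The regression coefficients do not depend on $k$, so this subtraction is a row operation. Thus $\mathcal D_R=\sum_kA_k\tilde\varphi_k(\mathbf r)$, where the cofactors $A_k$ depend only on the other rows. By unitary invariance, the field

$$h(\mathbf r)=\frac{\sum_kA_k\tilde\varphi_k(\mathbf r)}{|A|\sqrt{\kappa_i(\mathbf r)}}$$

is circular Gaussian, has unit variance, and is independent of $A$.

Let $\Sigma'$ be the covariance matrix of the other particles. The Schur complement formula gives $\det[\Sigma]=\kappa_i\det\Sigma'$. Hence

$$Y=Z\,|h(\mathbf r)|^2,\qquad Z=\frac{|A|^2}{\eta\,(N-1)!\,\det\Sigma'} .$$

By Cauchy–Binet, $|A|^2/\det\Sigma'$ is the Gram determinant of $N-1$ independent standard Gaussian vectors in $\mathbb C^N$. By Gram–Schmidt, it is a product of independent Gamma variables of shapes $2,\dots,N$. Consequently

$$\mathbb EZ^{-1}=\eta,\qquad\mathbb EZ^2=\frac{N^2(N+1)}{2\eta^2}.$$

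The variable $|h|^2$ is exponential with mean one. So $\mathbb P(Y<1)\le\mathbb EZ^{-1}=\eta$, which is the first claim.

Let $\partial$ be a coordinate derivative in $\mathbf r$. Regression is an orthogonal projection, so it does not increase the variances of derivatives. Differentiating the normalized field gives

$$\mathbb E|\partial h|^2\le C/\kappa_i,\qquad\mathbb E|\partial^2h|^2\le C(N^{18}/\kappa_i+1/\kappa_i^2).$$

At the point $\mathbf r$, write $\partial h=\alpha h+\xi$ with $\xi$ independent of $h(\mathbf r)$. Since $\mathbb E|h|^2$ is constant, $\operatorname{Re}\alpha=0$. Therefore $\partial\log Y=2\operatorname{Re}(\xi/h)$. Conditionally on $Z$,

$$\mathbb E|\partial G|^2\le\frac{C\,\mathbb E|\xi|^2}{\ell^2}\int_{e^{-\ell}/Z}^{1/Z}e^{-s}\frac{ds}s\le\frac C{\ell\kappa_i}.$$

Finally, $|h|^{-2}\le e^\ell Z$ wherever a derivative of $G$ is nonzero. Thus

$$|\partial^2G|^2\le C\big(e^\ell Z|\partial^2h|^2+e^{2\ell}Z^2|\partial h|^4\big).$$

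Independence, the Gaussian fourth moment and $\kappa_i\le C$ give the third claim. ∎

### S5.3. Proof of Theorem 2

*Completeness.* The collision set has codimension three. By the deletion lemma of Ref. [3], antisymmetric $C_c^\infty$ functions supported away from it are dense in the fermionic $H_0^1$ space. For such a function $u$, the quotient $Gu/\mathcal D_R$ is symmetric and belongs to $C_c^\infty$. Lemma S4 gives

$$\mathbb E\|u-Gu\|_{H^1}^2\le C_u(\eta+1/\ell).$$

Let $\eta\to0$ and $\ell\to\infty$, and apply this to a countable dense set of $u$.

*Variance.* Set $\eta=1/100$, $b=N^{-9}$ and

$$F_0=\prod_{i<j}\theta\big(|\mathbf r_i-\mathbf r_j|/b-1\big),\qquad F=F_0G,\qquad\psi=F\psi_0 .$$

The function $F$ is smooth and symmetric, and it vanishes near $\{\mathcal D_R=0\}$.

The eigenvalue equation and (1) give $\|\psi_0\|_{H^2}^2\le CN^5$. The three-dimensional embedding $H^2\subset L^\infty$ then shows that, under $|\psi_0|^2$, a given pair is closer than $2b$ with probability at most $CN^5b^3$. Hence

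$$\int_{\{F_0\ne1\}}|\psi_0|^2=o(1),\qquad\int|\psi_0|^2|\nabla F_0|^2\le CN^8b=C/N .$$

On the support of $F_0$, Lemma S3 applies and gives in particular $\kappa_i^{-1}\le CN^{27}$. The first two derivatives of $F_0$ are bounded by $N^C$. By Lemma S4, Fubini's theorem and Markov's inequality, each of the following bounds fails with probability at most $1/30$:

$$\int_{\{G\ne1\}}|\psi_0|^2\le\frac3{10},\qquad\int|\psi_0|^2F_0^2|\nabla G|^2\le\frac{C\mathcal I}\ell,$$

$$\|2\nabla F\cdot\nabla\psi_0+\psi_0\Delta F\|^2\le N^Ce^{2\ell}.$$

Suppose all three hold. Then $\psi\in H_0^1$ and $\Delta\psi\in L^2$, so $\psi$ is in the domain of $H$. For large $N$ we have $\|\psi\|^2\ge1/2$. Equation (S1), applied after truncation if $\Omega=\mathbb R^3$, gives

$$\langle\psi,(H-E_0)\psi\rangle\le C\mathcal I/\ell+C/N .$$

Choose $\ell=1+C'\mathcal I/\delta$ with $C'$ large. The normalized state then has energy below $E_0+\delta$. The left side of the third bound equals $\|(H-E_0)\psi\|^2$, so the variance is at most $2N^Ce^{2\ell}$. Section S1 supplies smooth bosonic factors.

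It remains to bound $\mathcal I$. The Lieb–Yau inequality [13] states that, on antisymmetric functions in $H^1(\mathbb R^{3N})$,

$$\sum_i\Big(\min_{j\ne i}|\mathbf r_i-\mathbf r_j|\Big)^{-2}\le C\,T,$$

with $C$ independent of $N$. Applied to $\psi_0$, extended by zero, it gives $\mathcal I\le CN\log N$. ∎

## S6. An arbitrary antisymmetric factor

### S6.1. The Hamiltonians

Let $N=2n$, and let $\Omega$ consist of unit cubes $Q_1,\dots,Q_n$ at mutual distances at least one. For $\mu\in\{1,2,3\}^n$, let $H_\mu$ have the one-body potential $-\gamma(x^{(\mu_w)})^2$ in $Q_w$. Coordinates are measured from the center of the cube, and $\gamma>0$ is small and fixed.

In the $k$th Dirichlet mode of the unit interval, $\langle x^2\rangle=\frac1{12}-\frac1{2\pi^2k^2}$. First-order perturbation theory therefore shows that the levels of one cube satisfy $\varepsilon_1<\varepsilon_2<\varepsilon_3$, with the second orbital excited along the chosen axis $\alpha$. The two-particle ground state is

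$$\Psi_\alpha(\mathbf r_1,\mathbf r_2)=2^{-1/2}s_\alpha(\mathbf r_1)s_\alpha(\mathbf r_2)\big[g(x_2^{(\alpha)})-g(x_1^{(\alpha)})\big].$$

Here $s_\alpha>0$ is the lowest orbital, and $g$ is the ratio of the first two one-dimensional eigenfunctions. Their Wronskian has a fixed sign, so $g$ is strictly monotone. It follows that

$$\sum_\alpha|\Psi_\alpha|^2>0\ \text{ for }\mathbf r_1\ne\mathbf r_2,\qquad\min_\alpha|\Psi_\alpha|>0\ \text{ almost everywhere}.\tag{S7}$$

The ground state of $H_\mu$ places $\Psi_{\mu_w}$ in each $Q_w$. Its kinetic energy is $O(N)$, and (1) is immediate. The bound $|\Psi_\alpha|\le C|\mathbf r_1-\mathbf r_2|$ gives (4).

Fix $\lambda\in(\varepsilon_2,\varepsilon_3)$. On the Fock space of $Q_w$, let $K_w$ be the energy minus $\lambda$ times the particle number, shifted to have minimum zero. It has a gap above its unique ground state $\Psi_{\mu_w}$. Its partition function $z(\beta)=\operatorname{tr}e^{-\beta K_w}$ tends to one as $\beta\to\infty$.

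Ordering the particles by cube identifies the $N$-fermion space with the $N$-particle sector of the product of these Fock spaces. On that sector, $H_\mu-E_0=\sum_wK_w$.

### S6.2. The weight on the forced zeros is extensive

Suppose $Q_w$ contains exactly two particles, and let $X'$ denote the other positions. Consider the pair configurations

$$(\mathbf r_1,\mathbf r_2)=(\mathbf q+s\omega,\ \mathbf q-s\omega),\qquad|\mathbf q|\le\tfrac18,\quad\tfrac18\le s\le\tfrac14,\quad\omega\in S^2.$$

At fixed $\mathbf q,s,X'$, the function $\mathcal D$ is a continuous odd map $S^2\to\mathbb C$. By the Borsuk–Ulam theorem it has a zero. Define

$$f_w(\alpha,X')=\int d\mathbf q\,ds\ \max_{\omega:\ \mathcal D=0}|\Psi_\alpha(\mathbf q+s\omega,\mathbf q-s\omega)|^2 .$$

The integrand is upper semicontinuous, hence measurable. By (S7) and compactness, $f_w\le C$ and $\max_\alpha f_w\ge c_1>0$, uniformly in $\mathcal D$ and $X'$. Set $f_w=0$ for all other occupations of $Q_w$, and let $U_\mu=\sum_wf_w(\mu_w,\cdot)$.

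**Lemma S5.** *There are constants $\beta,c_2>0$ such that all but a fraction $e^{-c_2n}$ of the choices of $\mu$ satisfy*

$$\beta(H_\mu-E_0)+U_\mu\ge c_2n .$$

*Proof.* Let $k_\alpha(X_w)$ be the diagonal of $e^{-\beta K_w}$ for axis $\alpha$, where $X_w$ is the configuration in $Q_w$. Its integral, including the sum over occupations, is $z(\beta)$. On two-particle configurations, $k_\alpha\ge|\Psi_\alpha|^2$.

We use the Golden–Thompson inequality $\operatorname{tr}e^{-A-B}\le\operatorname{tr}(e^{-A}e^{-B})$, valid for self-adjoint $A,B$ with $B$ bounded and $e^{-A}$ of trace class [14]. Averaging it over $\mu$ gives

$$3^{-n}\sum_\mu\operatorname{tr}e^{-\beta(H_\mu-E_0)-U_\mu}\le\int\prod_w\Big[\frac13\sum_\alpha k_\alpha(X_w)e^{-f_w(\alpha,\cdot)}\Big]dX .$$

Each bracket is at most

$$\frac13\sum_\alpha k_\alpha(X_w)-\frac{1-e^{-c_1}}3\min_\alpha|\Psi_\alpha(X_w)|^2,$$

where $\Psi_\alpha=0$ outside the two-particle sector. This nonnegative bound depends on $X_w$ alone. After dropping the constraint on the total particle number, the integral factorizes. By (S7), it is at most $(z(\beta)-c_3)^n$, with $c_3>0$ independent of $\beta$.

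Fix $\beta$ so large that $z(\beta)-c_3=:e^{-2c_2}<1$. By Markov's inequality, the trace is at most $e^{-c_2n}$ for all but a fraction $e^{-c_2n}$ of the $\mu$. For those $\mu$, the lowest eigenvalue is at least $c_2n$. ∎

### S6.3. Proof of Theorem 3

Let $\mu$ satisfy Lemma S5, and let $\psi$ be a trial state with $E[\psi]<E_0+\delta$. On the sector with two particles in $Q_w$, write

$$\psi=\Psi_{\mu_w}(X_w)\,u(X')+v(X_w,X'),$$

with $v$ orthogonal to $\Psi_{\mu_w}$ in the variable $X_w$.

At a zero of $\mathcal D$ we have $|\Psi_{\mu_w}u|=|v|$. Apply (S3) to $v$ on each sphere, and integrate over $\mathbf q,s,X'$. By the gap of $K_w$, the squared $H^1$ and $H^2$ norms of $v$ in $X_w$, integrated over $X'$, are at most $C\langle K_w\rangle_\psi$ and $C\|K_w\psi\|^2$, respectively. Within this sector $f_w$ does not depend on $X_w$, so for $0<a\le1/2$,

$$\langle f_w\rangle_\psi=\int f_w|u|^2+\int f_w|v|^2\le C\log(1/a)\langle K_w\rangle_\psi+Ca^2\|K_w\psi\|^2 .$$

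The $K_w$ are nonnegative and commute, so $\sum_wK_w^2\le(H_\mu-E_0)^2$. Summing over $w$ and using Lemma S5 gives

$$c_2n\le\beta\delta+C\delta\log(1/a)+Ca^2\big(\operatorname{Var}[\psi]+\delta^2\big).$$

Take $\log(1/a)=c_2n/(4C\delta)$. If $\delta\le cN$ with $c$ small, then $a\le1/2$ and $\beta\delta\le c_2n/4$. Hence

$$\operatorname{Var}[\psi]+\delta^2\ge\frac{c_2n}{2C}\exp\Big(\frac{c_2n}{2C\delta}\Big),$$

which proves Theorem 3. ∎
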